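\documentclass[9pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[Optimal actuator location for degenerate parabolic equations]
{Optimal Actuator Location for Degenerate Parabolic Equations: a Short Proof When the Control Stops Early, and a Counterexample When It Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the actuator location that minimizes the worst-case norm of approximate controls for a one-dimensional degenerate parabolic equation with a bounded analytic potential. Liu, Wu and Yang stated that, unless the zero control always suffices, an optimal location exists and every optimal location is an upper level set of an analytic function. We give a short proof of these conclusions, together with uniqueness, whenever the control is switched off before the final time $T$. The proof rests on one duality formula and one separation argument, and uses no observability inequality. The restriction cannot be removed. For the control interval $(\tau,T)$ printed in their theorem, and for every degeneracy exponent in $[1,2)$, we construct data for which each of the two conclusions fails.
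\end{abstract}

\maketitle

\section{Introduction}

Parabolic equations whose diffusion coefficient vanishes at the boundary arise in boundary layer theory, climatology and population genetics. Their controllability is treated in \cite{ACF,CMV,CMV2}. Once such an equation is known to be controllable, one may ask where an actuator of given size should be placed so that the control is as cheap as possible.

Measurable sets of given measure do not form a compact class. The usual remedy is to replace them by densities, and the difficulty is then to decide whether the optimal density is a characteristic function. For null controls of the heat equation with a fixed initial state, the computations in \cite{MP} suggest that it need not be. In \cite{GXY}, the relaxed problem for minimal norm null controls was studied as a two-person zero-sum game. In \cite{PTZ1,PTZ2}, existence and uniqueness of optimal sets were proved for randomized spectral criteria, by combining a minimax theorem with the analyticity of eigenfunctions.

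The closest work is that of Liu, Wu and Yang \cite{LWY}, who consider approximate controls for a degenerate equation and the worst initial state in the unit ball. They credit their scheme to an earlier paper on the heat equation (reference [10] of \cite{LWY}), which we have not been able to consult. Their Theorem 2.5 asserts that an optimal location exists and that every optimal location is an upper level set of an analytic function. The argument uses the observability inequality and the analyticity estimates of \cite{LWYZ}, four successive reformulations, the dual of the space of bounded continuous functions on a non-compact ball, and a set-valued fixed point theorem.

Our aim is a simpler proof, but the statement first needs a correction. In \cite{LWY} the control acts on $(\tau,T)$, and \emph{with this interval the theorem is false} (Theorem \ref{thm-counter}). The analyticity estimate on which their argument rests belongs to the interval $(0,T-\tau)$; see Remark \ref{rem-time}. We prove both conclusions for that interval, and for every other interval that ends before $T$ (Theorem \ref{thm-main}). We also show that the optimal set is unique and is a finite union of intervals.

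The simplification comes from writing the worst-case cost as the maximum of a continuous quotient over a weakly compact set of adjoint data that does not contain $0$. Mere positivity of the denominator then replaces the observability inequality. A single Hahn--Banach separation gives a probability measure on this compact set, and the required analytic function is an ordinary integral against that measure. Several ingredients are borrowed. The duality is the classical one for approximate controllability \cite{FPZ}, and the separation is the usual proof of the minimax theorem. The idea of averaging the adjoint energies is in \cite{LWY}. The passage from an analytic average to a unique optimal set, through the bathtub principle \cite[Theorem 1.14]{LL}, follows \cite{PTZ1,PTZ2}.

The paper is organized as follows. Section 2 states the problem and the results. Section 3 contains two lemmas on the adjoint equation, and Section 4 gives the formula for the cost. Section 5 proves Theorem \ref{thm-main}. Section 6, which is not needed for that proof, constructs the counterexample.

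\section{Problem formulation and main results}

Let $T>0$, $\Omega=(0,1)$ and $\alpha\in(0,2)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of the real space $L^2(\Omega)$, and $|\cdot|$ for Lebesgue measure. Sets that differ by a null set are identified. Let $H^1_\alpha(\Omega)$ be the space of $v\in L^2(\Omega)$ that are locally absolutely continuous in $(0,1]$ and satisfy $x^{\alpha/2}v_x\in L^2(\Omega)$ and $v(1)=0$, with norm $(\|v\|^2+\|x^{\alpha/2}v_x\|^2)^{1/2}$. Set
\[
Av=(x^\alpha v_x)_x,\qquad
\cD(A)=\{v\in H^1_\alpha(\Omega): (x^\alpha v_x)_x\in L^2(\Omega),\ BC_\alpha(v)=0\},
\]
where $BC_\alpha(v)=v(0)$ if $\alpha<1$ and $BC_\alpha(v)=(x^\alpha v_x)(0)$ if $\alpha\geq1$.

Fix $\epsilon,\lambda\in(0,1)$, put $\Omega_1=(\epsilon,1)$, and let
\[
W=\{\omega\subset\Omega_1:\ \omega\text{ is measurable},\ |\omega|=\lambda|\Omega_1|\}.
\]
For a control interval $I=(t_0,t_1)$ with $0\leq t_0<t_1\leq T$, and for $\omega\in W$, consider
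\begin{equation}\label{state}
\begin{cases}
y_t-Ay+a(x)y=\chi_I(t)\chi_\omega(x)u(x,t), & (x,t)\in\Omega\times(0,T),\\
y(1,t)=BC_\alpha(y(\cdot,t))=0, & t\in(0,T),\\
y(\cdot,0)=y_0\in L^2(\Omega).
\end{cases}
\end{equation}
The potential $a$ is bounded and analytic in $\Omega$. (Boundedness is tacit in \cite{LWY}, where $\|a\|_{L^\infty(\Omega)}$ enters the proof.) Given $y_d\in L^2(\Omega)$ and $\varepsilon_0>0$, define
\[
N(y_0,\omega)=\inf\big\{\|u\|_{L^2(\Omega\times I)}:\ \|y(T;y_0,\omega;u)-y_d\|\leq\varepsilon_0\big\},
\qquad N(\omega)=\sup_{\|y_0\|\leq1}N(y_0,\omega).
\]
The optimal location problem is
\[
{\bf (OP)}\qquad \overline N=\inf_{\omega\in W}N(\omega).
\]
As in \cite{LWY}, we exclude the case in which the zero control always suffices:
\[
{\bf (H)}\qquad \|y(T;y_0,\omega;0)-y_d\|>\varepsilon_0\quad\text{for some }y_0\text{ with }\|y_0\|\leq1 .
\]
This condition does not depend on $\omega$. Our main results are the following.

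\begin{theorem}\label{thm-main}
Let $\alpha\in(0,2)$ and $\epsilon,\lambda\in(0,1)$, let $a$ be bounded and analytic in $\Omega$, and assume {\bf(H)}. If $t_1<T$, then {\bf(OP)} has exactly one solution $\omega^*$. There are a non-constant analytic function $H$ on $\Omega$ and a number $c>0$ such that
\[
\omega^*=\{x\in\Omega_1: H(x)\geq c\},
\]
and this set is a finite union of intervals.
\end{theorem}

\begin{theorem}\label{thm-counter}
Let $\alpha\in[1,2)$, $\epsilon,\lambda\in(0,1)$ and $I=(\tau,T)$ with $0\leq\tau<T$. There are a bounded analytic potential $a$ and a number $\varepsilon_0>0$ with the following properties.
\begin{enumerate}[(i)]
\item For some $y_d\in L^2(\Omega)$, problem {\bf(OP)} has no solution.
\item For another $y_d\in L^2(\Omega)$, problem {\bf(OP)} has exactly one solution, and it is not an upper level set of any function analytic in $\Omega_1$.
\end{enumerate}
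In both cases the inequality in {\bf(H)} holds for every $y_0$ with $\|y_0\|\leq1$.
\end{theorem}

\begin{remark}\label{rem-time}
The adjoint equation runs backward from $T$, so it has no smoothing effect at $t=T$. Accordingly, the analyticity bound in the proof of \cite[Lemma 5.1]{LWY} first carries the factor $e^{C/(T-t)}$. One reversal of time too many turns this factor into $e^{C/t}$, which is bounded on $[\tau,T)$. What is estimated there is therefore the forward solution on $(\tau,T)$, that is, the adjoint state on $(0,T-\tau)$. The version of \cite[Theorem 2.5]{LWY} that matches this estimate is the case $I=(0,T-\tau)$ of Theorem \ref{thm-main}.
\end{remark}

\section{Auxiliary conclusions}

We use the following standard facts \cite{ACF,CMV}. The operator $-A$ is self-adjoint, with quadratic form $\|x^{\alpha/2}v_x\|^2$. Its form domain $V$ is $H^1_\alpha(\Omega)$, with the extra condition $v(0)=0$ if $\alpha<1$, and $V$ embeds compactly in $L^2(\Omega)$.

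Hence $L=-A+a$ has an orthonormal basis of eigenfunctions $e_k$, with eigenvalues $\mu_k\to+\infty$. The operators $S(t)=e^{-tL}$, $t>0$, are self-adjoint, compact and injective. Put $\nu_k=(1+|\mu_k|)^{1/2}$. We use the equivalent norms
\[
\|v\|_V^2=\sum_k\nu_k^2\langle v,e_k\rangle^2,\qquad
\|v\|_{\cD(A)}^2=\sum_k\nu_k^4\langle v,e_k\rangle^2 .
\]
On a compact interval $J\subset(0,1]$, they dominate the norms of $H^1(J)$ and $H^2(J)$, respectively. The letter $C$ denotes positive constants that may change from line to line.

The adjoint state with terminal value $\eta\in L^2(\Omega)$ is $\varphi(t;\eta)=S(T-t)\eta$. Define
\[
G(\eta)=\int_I\varphi(t;\eta)^2\,dt\in L^1(\Omega).
\]
Let $U$ be the closed unit ball of $L^2(\Omega)$ with the weak topology, and give
\[
\cB=\Big\{\beta\in L^\infty(\Omega_1;[0,1]):\int_{\Omega_1}\beta\,dx=\lambda|\Omega_1|\Big\}
\]
the weak star topology. Both sets are convex, compact and metrizable. We extend $\beta\in\cB$ by zero to $\Omega$, and write $\langle\beta,g\rangle=\int_\Omega\beta g\,dx$ also for $g\in L^1(\Omega)$.

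\begin{lemma}\label{lem-analytic}
Suppose that $t_1<T$.
\begin{enumerate}[(i)]
\item Every $x_0\in\Omega$ is the center of an open disc $D\subset\mathbb C$ such that $G(\eta)(z)$ extends to a bounded continuous function of $(z,\eta)\in D\times U$ that is holomorphic in $z$.
\item $0\leq G(\eta)(x)\leq C(1-x)$ for all $x\in\Omega_1$ and $\eta\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). Choose $D$ so that $a(z)$ and $z^{-\alpha}$ are holomorphic and bounded in $D$. The vector $Y_k=(e_k,\ \nu_k^{-1}x^\alpha e_k')^\top$ satisfies
\[
Y_k'=\begin{pmatrix}0&\nu_k x^{-\alpha}\\ \nu_k^{-1}(a-\mu_k)&0\end{pmatrix}Y_k .
\]
The matrix is holomorphic in $D$, with norm at most $C\nu_k$. So $Y_k$ extends holomorphically to $D$, and Gronwall's inequality along radii gives
\[
\sup_D|e_k|\leq e^{C\nu_k}|Y_k(x_0)| .
\]
The functionals $v\mapsto v(x_0)$ and $v\mapsto v'(x_0)$ are bounded on $\cD(A)$, where the functions $\nu_k^{-2}e_k$ are orthonormal. Bessel's inequality therefore gives $\sum_k\nu_k^{-4}|Y_k(x_0)|^2<\infty$. Since $T-t\geq T-t_1>0$ on $I$, the numbers $\nu_k^2e^{C\nu_k-\mu_k(T-t)}$ are bounded uniformly in $k$ and $t\in\bar I$. Thus
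\[
\sum_k\ \sup_{z\in D,\ t\in \bar I}\big|e^{-\mu_k(T-t)}e_k(z)\big|^2<\infty .
\]
By the Cauchy--Schwarz inequality, the series
\[
\varphi(z,t;\eta)=\sum_k e^{-\mu_k(T-t)}\langle\eta,e_k\rangle e_k(z)
\]
converges uniformly on $D\times\bar I\times U$. Its sum is bounded, continuous, and holomorphic in $z$. The same is then true of $\int_I\varphi(z,t;\eta)^2dt$.

(ii). For $t\in I$ and $\eta\in U$ we have $\|\varphi(t;\eta)\|_V\leq\sup_k\nu_ke^{-\mu_k(T-t)}\leq C$. Since $\varphi(1,t;\eta)=0$, it follows that $\varphi(x,t;\eta)^2\leq(1-x)\int_\epsilon^1\varphi_x^2\,dx\leq C(1-x)$ on $\Omega_1$. Integrate over $I$.
\end{proof}

\begin{lemma}\label{lem-positive}
For any $t_1\leq T$, the function $(\beta,\eta)\mapsto\langle\beta,G(\eta)\rangle$ is continuous on $\cB\times U$, and it is positive when $\eta\neq0$.
\end{lemma}

\begin{proof}
If $\eta_n\to\eta$ in $U$, then $S(T-t)\eta_n\to S(T-t)\eta$ strongly for each $t<T$. By dominated convergence, $G(\eta_n)\to G(\eta)$ in $L^1(\Omega)$, which gives the continuity.

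Shortening $I$ only decreases $G$, so for the positivity we may assume $t_1<T$. Then $G(\eta)$ is analytic in $\Omega$ by Lemma \ref{lem-analytic}. It is not identically zero if $\eta\ne0$, because $S(T-t)$ is injective. Hence it is positive almost everywhere.
\end{proof}

\section{An equivalent problem}

For $\beta\in\cB$, define $N(y_0,\beta)$ and $N(\beta)$ as in Section 2, with $\sqrt\beta$ in place of $\chi_\omega$ in \eqref{state}. Then $N(\chi_\omega)=N(\omega)$. The relaxed problem is
\[
{\bf (ROP)}\qquad N^*=\inf_{\beta\in\cB}N(\beta).
\]
Put
\[
p(\eta)=\|S(T)\eta\|+\langle y_d,\eta\rangle,\qquad K=\{\eta\in U: p(\eta)\geq\varepsilon_0\}.
\]
Since $S(T)$ is compact, $p$ is continuous on $U$. So $K$ is compact, and $0\notin K$.

\begin{proposition}\label{prop-dual}
Let $t_1\leq T$, $\beta\in\cB$ and $r\geq0$. Then $N(\beta)\leq r$ if and only if
\begin{equation}\label{criterion}
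p(\eta)\leq\varepsilon_0\|\eta\|+r\langle\beta,G(\eta)\rangle^{1/2}\quad\text{for all }\eta\in L^2(\Omega).
\end{equation}
Under {\bf(H)},
\begin{equation}\label{formula}
N(\beta)=\max_{\eta\in K}\frac{p(\eta)-\varepsilon_0}{\langle\beta,G(\eta)\rangle^{1/2}}\in(0,\infty).
\end{equation}
In particular, $N$ is then continuous on $\cB$, and {\bf(ROP)} has a solution.
\end{proposition}

\begin{proof}
The final state is $S(T)y_0+R_\beta u$, where
\[
R_\beta u=\int_IS(T-t)\sqrt\beta\,u(t)\,dt,\qquad \|R_\beta^*\eta\|_{L^2(\Omega\times I)}^2=\langle\beta,G(\eta)\rangle .
\]
The admissible controls form a closed convex set, which has an element of least norm if it is not empty. So $N(y_0,\beta)\leq r$ exactly when $y_d-S(T)y_0$ belongs to
\[
\{R_\beta u+w:\ \|u\|_{L^2(\Omega\times I)}\leq r,\ \|w\|\leq\varepsilon_0\}.
\]
This set is convex and weakly compact, and its support function is the right side of \eqref{criterion}. Membership therefore means that $\langle y_d-S(T)y_0,\eta\rangle$ is at most that right side for every $\eta$. Taking the supremum over $\|y_0\|\leq1$ proves the first assertion.

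Next, \eqref{criterion} implies $p(\eta)-\varepsilon_0\leq r\langle\beta,G(\eta)\rangle^{1/2}$ on $K$. Conversely, this inequality on $K$ gives \eqref{criterion} for unit vectors in $K$. For unit vectors outside $K$, \eqref{criterion} is trivial, and the general case follows by homogeneity.

If $y_0$ is as in {\bf(H)}, the unit vector $\eta$ in the direction of $y_d-S(T)y_0$ satisfies $p(\eta)\geq\|y_d-S(T)y_0\|>\varepsilon_0$. By Lemma \ref{lem-positive}, the quotient in \eqref{formula} is continuous on the compact set $\cB\times K$. This proves \eqref{formula} and the remaining assertions.
\end{proof}

\section{Proof of Theorem \ref{thm-main}}

\begin{proof}[Proof of Theorem \ref{thm-main}]
The proof has three steps.

{\it Step 1. All solutions of {\bf(ROP)} maximize one linear functional.}

For $\beta\in\cB$, define $F_\beta\in C(K)$ by
\[
F_\beta(\eta)=(N^*)^2\langle\beta,G(\eta)\rangle-(p(\eta)-\varepsilon_0)^2 .
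\]
By \eqref{formula}, $\min_KF_\beta\leq0$ for every $\beta\in\cB$, and $F_\beta\geq0$ if $\beta$ solves {\bf(ROP)}. Thus the convex set $\{F_\beta:\beta\in\cB\}$ does not meet the open convex cone of strictly positive functions in $C(K)$. By the Hahn--Banach theorem, some nonzero continuous linear functional is nonnegative on the cone and nonpositive on the set. By the Riesz representation theorem it is, after normalization, a probability measure $m$ on $K$. Hence
\[
\int_KF_\beta\,dm\leq0\quad\text{for all }\beta\in\cB,\quad\text{with equality if $\beta$ solves {\bf(ROP)}}.
\]
Put
\[
H(x)=\int_KG(\eta)(x)\,dm(\eta),\qquad x\in\Omega .
\]
By Fubini's theorem, $\int_KF_\beta\,dm$ equals $(N^*)^2\langle\beta,H\rangle$ minus a number independent of $\beta$. Since $N^*>0$, every solution of {\bf(ROP)} maximizes $\langle\beta,H\rangle$ over $\cB$.

{\it Step 2. $H$ is analytic and not constant.}

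Lemma \ref{lem-analytic}(i) and Morera's theorem show that $H$ is analytic in $\Omega$. Lemma \ref{lem-analytic}(ii) gives $0\leq H(x)\leq C(1-x)$ on $\Omega_1$. Since $0\notin K$, Lemma \ref{lem-positive} gives $\langle\beta,H\rangle>0$ for $\beta\in\cB$. So $H$ is not constant, and each of its level sets is discrete in $\Omega$.

It follows that $c\mapsto|\{x\in\Omega_1:H(x)\geq c\}|$ is continuous. This function equals $|\Omega_1|$ at $c=0$ and vanishes for large $c$. Hence there is $c>0$ such that
\[
\omega^*=\{x\in\Omega_1:H(x)\geq c\}\in W .
\]
This set lies in the compact subset $[\epsilon,1-c/C]$ of $\Omega$, where $H-c$ has finitely many zeros. So it is a finite union of intervals.

{\it Step 3. Conclusion.}

Every $\beta\in\cB$ has the same integral as $\chi_{\omega^*}$, so
\[
\langle\chi_{\omega^*}-\beta,H\rangle=\int_{\Omega_1}(\chi_{\omega^*}-\beta)(H-c)\,dx=\int_{\Omega_1}|\chi_{\omega^*}-\beta|\,|H-c|\,dx .
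\]
This is positive unless $\beta=\chi_{\omega^*}$ almost everywhere. Problem {\bf(ROP)} has a solution by Proposition \ref{prop-dual}, and by Step 1 that solution can only be $\chi_{\omega^*}$. Thus $N(\omega^*)<N(\beta)$ for every other $\beta\in\cB$. In particular, $\omega^*$ is the unique solution of {\bf(OP)}.
\end{proof}

\section{Proof of Theorem \ref{thm-counter}}

In this section $\alpha\in[1,2)$ and $I=(\tau,T)$. Put $\theta=T-\tau$, $x_0=\epsilon+\lambda(1-\epsilon)$, and
\[
B(\zeta,\xi)=\int_0^\theta (S(s)\zeta)(S(s)\xi)\,ds,\qquad\text{so that}\quad G(\zeta)=B(\zeta,\zeta).
\]
We first find an $\eta$ for which $G(\eta)$ is constant on an interval. We then choose the target so that a prescribed density on that interval is optimal.

\begin{lemma}\label{lem-plateau}
There are a bounded analytic potential $a$, a vector $\eta\in V$ with $\|\eta\|=1$, a number $c>0$ and an interval $P=[x_0-\delta,x_0+\delta]\subset\Omega_1$, $\delta>0$, such that:
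\begin{enumerate}[(i)]
\item $G(\eta)>c$ on $(\epsilon,x_0-\delta)$, $G(\eta)=c$ on $P$, and $G(\eta)<c$ on $(x_0+\delta,1)$;
\item every smooth function on $P$ is the restriction of $B(\eta,\zeta)$ for some $\zeta\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\it Step 1. The potential.}

Set
\[
\kappa=\alpha+\frac{2}{1-x_0},\qquad \psi(x)=\int_x^1(s-x_0)^2e^{-\kappa s}\,ds,\qquad a=\frac{A\psi}{\psi}.
\]
The function $\psi$ is positive on $[0,1)$ and has a simple zero at $1$. Moreover,
\[
A\psi=-x^{\alpha-1}(x-x_0)e^{-\kappa x}\big[(\alpha-\kappa x)(x-x_0)+2x\big]
\]
is bounded, and it vanishes at $1$ by the choice of $\kappa$. So $a$ is bounded and analytic in $\Omega$, $\psi\in\cD(A)$, and $L\psi=0$. Consequently $g:=G(\psi)=\theta\psi^2$. This function is strictly decreasing, and $g'(x_0)=g''(x_0)=0$. Put $c=g(x_0)$, and fix a compact interval $J\subset\Omega_1$ with $x_0$ in its interior.

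{\it Step 2. $B$ is bounded from $V\times V$ to $C([\epsilon,1])$ and to $H^3(J)$.}

Let $\zeta$ be a finite combination of eigenfunctions, and let $v(s)=S(s)\zeta$. The eigenfunction expansion gives
\begin{equation}\label{energy}
\sup_{0\leq s\leq\theta}\|v(s)\|_V^2+\int_0^\theta\|v(s)\|_{\cD(A)}^2\,ds\leq C\|\zeta\|_V^2 .
\end{equation}
Since $H^1$ of an interval is a Banach algebra, $\|G(\zeta)\|_{H^1(\epsilon,1)}\leq C\|\zeta\|_V^2$. Next, $(x^\alpha(v^2)_x)_x=(v^2)_s+2av^2+2x^\alpha v_x^2$, and therefore
\[
\big(x^\alpha G(\zeta)_x\big)_x=v(\theta)^2-\zeta^2+2\int_0^\theta\big(av^2+x^\alpha v_x^2\big)\,ds .
\]
By \eqref{energy} and the algebra property, the right side has norm at most $C\|\zeta\|_V^2$ in $H^1(J)$. Hence $\|G(\zeta)\|_{H^3(J)}\leq C\|\zeta\|_V^2$. Polarization and density complete this step.

{\it Step 3. There is a bounded linear map $Q:H^3(J)\to V$ with $2B(\psi,Qh)=h$ on $J$.}

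Since $S(s)\psi=\psi$, we have
\[
B(\psi,\zeta)=\psi\sum_k\gamma_k\langle\zeta,e_k\rangle e_k,\qquad \gamma_k=\int_0^\theta e^{-\mu_ks}\,ds\geq C^{-1}\nu_k^{-2}.
\]
Extend $h/(2\psi)$, linearly and boundedly, to a function $w\in H^3(\Omega)$ supported in a fixed compact subinterval of $\Omega$. Then $w\in\cD(A)$ and $Lw\in V$. The vector $Qh=\sum_k\gamma_k^{-1}\langle w,e_k\rangle e_k$ satisfies the required identity, and
\[
\|Qh\|_V^2\leq C\sum_k\nu_k^6\langle w,e_k\rangle^2\leq C\big(\|w\|_V^2+\|Lw\|_V^2\big)\leq C\|h\|_{H^3(J)}^2 .
\]

{\it Step 4. Flattening $g$.}

By Steps 2 and 3,
\[
\Phi(h):=G(\psi+Qh)|_J=g+h+B(Qh,Qh)|_J
\]
defines a smooth map of $H^3(J)$ into itself, with $\Phi(0)=g$ and $\Phi'(0)$ the identity. Choose a smooth function $\vartheta$ on $\R$ that vanishes on $[-1,1]$, is positive elsewhere, and equals $1$ outside $[-2,2]$. Put
\[
g_\delta(x)=c+(g(x)-c)\,\vartheta\Big(\frac{x-x_0}{\delta}\Big).
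\]
Since $g-c$ vanishes to third order at $x_0$, the derivatives of $g_\delta-g$ up to order three are bounded uniformly in small $\delta$. They are supported in an interval of length $4\delta$, so $g_\delta\to g$ in $H^3(J)$ as $\delta\to0$.

By the inverse function theorem, for small $\delta$ there is $h_\delta$ such that $\Phi(h_\delta)=g_\delta$ and $\Phi'(h_\delta)$ is invertible, and $h_\delta\to0$. Let $\eta=\psi+Qh_\delta$, with $\delta$ so small that $P\subset J$. On $J$ we have $G(\eta)=g_\delta$, so (i) holds there. On $[\epsilon,1]\setminus J$, the function $|g-c|$ has a positive lower bound, and $G(\eta)\to g$ uniformly by Step 2. So (i) holds there too when $\delta$ is small. Property (ii) follows because $\Phi'(h_\delta)h=2B(\eta,Qh)|_J$ and $\Phi'(h_\delta)$ is onto. Finally, normalize $\eta$ and rescale $c$ accordingly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-counter}]
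Take $a,\eta,c,P$ from Lemma \ref{lem-plateau}. Write $S=S(T)$, and set $\varepsilon_0=\|S\|^2/\|S\eta\|$, where $\|S\|$ is the operator norm. Let $b:P\to[0,1]$ be any measurable function with $\int_Pb\,dx=\delta$, and put
\[
\beta^*=\chi_{(\epsilon,x_0-\delta)}+b\chi_P .
\]
The choice of $x_0$ gives $\beta^*\in\cB$. By Lemma \ref{lem-plateau}(i),
\begin{equation}\label{bath}
\langle\beta^*-\beta,G(\eta)\rangle=\int_{\Omega_1\setminus P}|\beta^*-\beta|\,|G(\eta)-c|\,dx\qquad\text{for all }\beta\in\cB .
\end{equation}

{\it Step 1. The target.}

Let $\Lambda_\beta=R_\beta R_\beta^*$, so that $\langle\Lambda_\beta\zeta,\xi\rangle=\langle\beta,B(\zeta,\xi)\rangle$. Put $q=\langle\beta^*,G(\eta)\rangle^{1/2}>0$, fix $r>2\|S\eta\|/q$, and define
\[
y_d=\varepsilon_0\eta+\frac rq\Lambda_{\beta^*}\eta-\frac{S^2\eta}{\|S\eta\|}.
\]
Then $p(\eta)=\varepsilon_0+rq$. For every $y_0$ with $\|y_0\|\leq1$,
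\[
\|y_d-Sy_0\|\geq\langle y_d-Sy_0,\eta\rangle\geq\varepsilon_0+rq-2\|S\eta\|>\varepsilon_0 ,
\]
so {\bf(H)} holds in the form claimed. If $\|\zeta\|=1$, then $2\|S\zeta\|\|S\eta\|\leq\|S\zeta\|^2+\|S\eta\|^2$ gives
\[
\|S\zeta\|-\frac{\langle S\eta,S\zeta\rangle}{\|S\eta\|}\leq\frac{\|S(\zeta-\eta)\|^2}{2\|S\eta\|}\leq\frac{\varepsilon_0}{2}\|\zeta-\eta\|^2=\varepsilon_0\big(1-\langle\eta,\zeta\rangle\big).
\]
Hence
\[
p(\zeta)\leq\varepsilon_0+\frac rq\langle\Lambda_{\beta^*}\eta,\zeta\rangle\leq\varepsilon_0+r\langle\beta^*,G(\zeta)\rangle^{1/2},
\]
and Proposition \ref{prop-dual} yields $N(\beta^*)\leq r$.

{\it Step 2. $\beta^*$ is the only solution of {\bf(ROP)}.}

Suppose that $\beta\in\cB$ and $N(\beta)\leq r$. By \eqref{criterion}, the function
\[
\zeta\mapsto p(\zeta)-\varepsilon_0\|\zeta\|-r\langle\beta,G(\zeta)\rangle^{1/2}
\]
is nonpositive. Evaluating it at $\eta$ gives $\langle\beta,G(\eta)\rangle\geq q^2$. By \eqref{bath}, equality holds and $\beta=\beta^*$ outside $P$. The function therefore attains its maximum $0$ at $\eta$, and its gradient there vanishes:
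\[
0=\frac{S^2\eta}{\|S\eta\|}+y_d-\varepsilon_0\eta-\frac rq\Lambda_\beta\eta=\frac rq(\Lambda_{\beta^*}-\Lambda_\beta)\eta .
\]
So $\int_P(\beta^*-\beta)B(\eta,\zeta)\,dx=0$ for all $\zeta\in V$. By Lemma \ref{lem-plateau}(ii), $\beta=\beta^*$ on $P$ as well.

{\it Step 3. Two choices of $b$.}

(i). Take $b\equiv1/2$. Divide $\Omega_1$ into $n$ equal intervals, and choose in each a subinterval whose length is the integral of $\beta^*$ over that interval. Their union $\omega_n$ belongs to $W$, and $\chi_{\omega_n}\to\beta^*$ weakly star. Since $N$ is continuous on $\cB$, we get $\overline N=N^*$. By Step 2, no set in $W$ attains this value.

(ii). Take $b=\chi_E$, where $E$ consists of $[x_0-\delta,x_0-\delta/2]$ and the left halves of the intervals $[x_0+2^{-n-1}\delta,\ x_0+2^{-n}\delta]$, $n\geq0$. Then $|E|=\delta$. By Step 2, $\omega=(\epsilon,x_0-\delta)\cup E$ is the only solution of {\bf(OP)}. Both $\omega$ and its complement meet every interval $(x_0,x_0+s)$ in a set of positive measure. On the other hand, if $F$ is analytic in $\Omega_1$ and $c'\in\R$, then $F-c'$ is identically zero or has one strict sign on some such interval. So $\omega$ is not an upper level set of $F$, even up to a null set.
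\end{proof}

\end{document}
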